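# Comparisons Attain the Optimal Ratio for Nonmonotone Submodular Maximization over Down-Closed Convex Sets and Matroids

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study nonmonotone submodular maximization when the objective is seen only through exact comparisons: given two points of the cube, feasible or not, the oracle says which is better. We prove that this costs nothing in approximation ratio. Let $\chi\ge 2\sqrt3-3$ be the best ratio attainable with polynomially many value or gradient queries for nonnegative $C^1$ DR-submodular functions over down-closed convex sets. For every fixed $\epsilon>0$, a randomized algorithm attains $\chi-\epsilon$ with polynomially many comparisons, independently of any Lipschitz or smoothness constant. The same holds for nonnegative submodular set functions under a matroid constraint, where $\chi$ is again optimal. The proof combines an optimal approximation certificate that tolerates relative errors with a procedure that uses comparisons to divide a coarsely known increment among arbitrarily many coordinates. The degree of the polynomial depends on $\epsilon$ through a compactness argument and is not explicit.

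## 1 INTRODUCTION

Direct search rests on a weak primitive: deciding whether one point is better than another. This primitive remains available when an objective is expressed through preferences, or is observed through an unknown increasing transformation. It has been studied for smooth optimization (Zhang & Li, 2024; Scheinberg & Xiong, 2026), for linear combinatorial optimization (Cohen-Addad et al., 2025), and for learning submodular functions (Balcan et al., 2016).

State-aware direct search (Anonymous, 2026) brings polling to DR-submodular maximization and obtains the ratio $e^{-1}$ for nonmonotone objectives over down-closed polytopes. It polls a weighted integral of the objective, so it needs numerical values. Numerical information also underlies the strongest known guarantees. Aggarwal & Du (2026) obtain $2\sqrt3-3$ from gradient queries, and the preprint arXiv:2612.50790 characterizes the optimal threshold.

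Some classical methods do survive the loss of values. A Frank–Wolfe step uses only the direction of one gradient, which comparisons approximate for smooth functions, and such steps give $e^{-1}$ (Bian et al., 2017). For monotone set functions under a matroid constraint, the preprint arXiv:2612.48037 matches the optimal value-oracle ratio using comparisons. The stronger nonmonotone guarantees, however, weigh gains at one objective level against losses at another, and an increasing transformation changes those weights. We therefore ask: *is the optimal nonmonotone ratio attainable without observing a single function value?*

We show that it is, for both continuous and set functions. Table 1 places the result among earlier ones.

**Table 1:** Guarantees up to an arbitrarily small error.

| Setting | Reference | Information | Ratio |
|---|---|---|---|
| Nonmonotone, down-closed | Anonymous (2026) | Values | $e^{-1}$ |
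| | Aggarwal & Du (2026) | Numerical | $2\sqrt3-3$ |
| | arXiv:2612.50790 | Numerical | Optimal |
| | **Theorem 4.2(a)** | **Comparisons** | **$\chi$, optimal** |
| Monotone, matroid | arXiv:2612.48037 | Comparisons | $1-e^{-1}$ |
| Nonmonotone, matroid | **Theorem 4.2(b)** | **Comparisons** | **$\chi$, optimal** |

**Contribution.**

- For every fixed $\epsilon$, we attain $\chi-\epsilon$ with polynomially many exact comparisons, which may involve infeasible points. Attaining $\chi+\epsilon$ takes exponentially many queries even with values and gradients.
- We give an optimal certificate made of finitely many tests, each of which tolerates relative error in function values. This matters because values in the cube can be $n$ times the optimum.
- We prove an allocation lemma. From comparisons and coarse values, it produces a valid lower bound on every singleton value of a submodular function, and these bounds nearly account for the value of the whole set. The required precision does not depend on the number of elements.

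Several ingredients are borrowed. Driving online ascent by a one-step certificate follows Aggarwal & Du (2026). Obtaining optimal certificates by duality with hard instances follows arXiv:2612.50790, and we do not claim the numerical-oracle threshold as new. Our hard instances use the flattening method of Feige et al. (2011) and Vondrák (2013). Producing a list and selecting its best member by comparisons also appears in arXiv:2612.48037.

**Organization.** Section 2 defines the problems and the threshold. Section 3 gives the certificate and an algorithm that uses coarse values. Section 4 implements it with comparisons alone, and Section 5 concludes. Proofs are in the appendices.

## 2 PRELIMINARY

**Problem setting.** In the *continuous problem*, $f:[0,1]^n\to\mathbb R_+$ is $C^1$ and DR-submodular, meaning that $\nabla f$ is coordinatewise nonincreasing. We maximize it over a compact, convex, down-closed set $\mathcal P\subseteq[0,1]^n$.

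In the *discrete problem*, we maximize a submodular $g:2^{[n]}\to\mathbb R_+$ over the independent sets of a matroid. Then $f$ denotes the multilinear extension of $g$, and $\mathcal P$ the matroid polytope. Randomized pipage rounding turns any $y\in\mathcal P$ into an independent set of expected value at least $f(y)$ without querying $g$ (Calinescu et al., 2011; Vondrák, 2013).

We assume $n\ge2$. After deleting coordinates that vanish on $\mathcal P$ and rescaling the others, $\mathcal P$ contains every unit vector, and hence $\mathbf 1/n$. The case $\mathrm{OPT}=0$ is trivial, so we normalize $\mathrm{OPT}=1$ in the analysis. Section 3 uses only $f\le1$ on $\mathcal P$.

We use two standard inequalities, proved in Appendix A. For $y,y'\in[0,1]^n$ and $r\in[0,1]$,
$$f(ry)\ge rf(y),\qquad f((1-r)y+ry')\ge(1-r)^2f(y).\tag{1}$$
Thus $f(y)\le C$ whenever $C\ge1$ and $y/C\in\mathcal P$. In particular, $f\le n$.

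**Oracle models.** A *comparison* returns the sign of $f(y)-f(y')$ in the continuous problem, and of $g(S)-g(S')$ in the discrete problem. The constraint is known.

As an intermediate device we use *$\Delta$-brackets*. A $\Delta$-bracket for a point or set of value $F$ is an interval that contains $F$ and has length at most $3\Delta(1+F)$. The constant $\Delta$ will not depend on $n$.

**The threshold.** Products of vectors are coordinatewise.

**Definition 2.1 (Flat instance).** A flat instance consists of a rational vector $\boldsymbol t\in(0,1)^k$ and a nonnegative $C^1$ DR-submodular function $H(u,v)$ on $[0,1]^k\times[0,1]^k$ such that $H(\mathbf1,\mathbf0)>0$ and, for some $\delta>0$,
$$H(u,v)=H(\bar z,\bar z)\quad\text{whenever }\|u-v\|_\infty\le\delta,\qquad \bar z:=\boldsymbol tu+(\mathbf1-\boldsymbol t)v.$$
Its *gap* is $\max_{0\le z\le\boldsymbol t}H(z,z)/H(\mathbf1,\mathbf0)$. Let $\chi$ be the infimum of all gaps.

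A linear function of $\bar z$ shows that $\chi\le1$.

**Proposition 2.2 (Lower bound).** *For every $\epsilon>0$ there are $c_\epsilon>0$ and infinitely many $n$ for which no randomized algorithm with $e^{c_\epsilon n}$ value or gradient queries attains expected ratio $\chi+\epsilon$. This holds in both problems, already for a partition matroid.*

Aggarwal & Du (2026, Theorem 6.3) attain $2\sqrt3-3-\epsilon$ in the continuous problem with polynomially many numerical queries. Hence $\chi\ge2\sqrt3-3$.

## 3 A FINITE CERTIFICATE AND ITS ALGORITHM

### 3.1 Why a New Certificate?

Let $x\in\mathcal P$ be the current point and $o\in\mathcal P$ an unknown good point. We want either a good candidate below $x$ or a vector $s$ with $\langle s,o-x\rangle$ positive. Brackets are inaccurate wherever $f$ is large, so we must control which points the certificate uses. We do this by treating large and small coordinates of $x$ separately.

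Fix an integer $J\ge10$, and put $\gamma=1/J$ and $c=1-3\gamma$. We keep $x$ in
$$\mathcal P'=\{x\in\mathcal P:x\ge(\gamma/n)\mathbf1\}.$$
The *label* $t(i)$ of coordinate $i$ is the unique power of $1-\gamma$ in $[(1-\gamma)x_i,x_i)$. Define
$$\tilde o_i=t(i)+(1-\gamma)(o_i-x_i)\in[0,1].$$

Given $1\ge\tau>\tau'>0$, call $i$ *dense* if $x_i\ge\tau$, *sparse* if $x_i<\tau'$, and *intermediate* otherwise. Let $\mathcal T$ be the set of powers of $1-\gamma$ in $[(1-\gamma)\tau,1)$, and let $\boldsymbol t=(t)_{t\in\mathcal T}$.

**Definition 3.1 (Model).** Let $B\ge1$ be an integer with $(B+1)\tau'\le\gamma$. For $a\in\{0,1\}$, $b\in[0,B+1]$ and $u,v\in[0,1]^{\mathcal T}$, set
$$Y^a_i(b,u,v)=\begin{cases}\tilde o_iu_{t(i)}+(1-\tilde o_i)v_{t(i)},&i\text{ dense},\\ \gamma x_i,&i\text{ intermediate},\\ c\,a\,o_i+bx_i,&i\text{ sparse}.\end{cases}$$
The model of $(f,x,o)$ is the pair $\Phi=(\Phi^0,\Phi^1)$, where $\Phi^a=f\circ Y^a$.

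The points $Y^0(b,z,z)$ do not depend on $o$, so the algorithm can visit them.

Let $\xi_0$ and $\xi=(\xi_t)_{t\in\mathcal T}$ have independent entries with a fixed smooth density compactly supported in $(\gamma,2\gamma)$. For $b\le B$, define
$$G^a(b,u,v)=\mathbb E\,\Phi^a(cb+\xi_0,\ cu+\xi\boldsymbol t,\ cv+\xi\boldsymbol t),\qquad d=G^1-G^0,$$
$$V(\Phi)=G^1(0,\mathbf1,\mathbf0),\qquad A(\Phi)=\max_{b\le1,\ z\le\boldsymbol t}G^0(b,z,z).$$
The quantity $V$ stands for the value of $o$ without its intermediate coordinates. The quantity $A$ is at most the best value among the *candidates*
$$Y^0(b,z,z),\qquad \gamma\le b\le1-\gamma,\quad\gamma\boldsymbol t\le z\le(1-\gamma)\boldsymbol t.\tag{2}$$
These points lie below $x$ and are therefore feasible.

The finite set $\Theta_B$ of *tests* consists of the following linear functionals of $\Phi$:
$$\begin{aligned}
&\text{balance tests:}&&\pm\big[(1-t)\partial_{u_t}G^0-t\,\partial_{v_t}G^0\big](b,z,z),\quad t\in\mathcal T,\\
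&\text{gain tests:}&&\big[d-\partial_bG^0\big](b,z,z),\\
&\text{the harm test:}&&\big[\Phi^0-\Phi^1\big]\big(B,(1-\gamma)\mathbf1,(1-\gamma)\mathbf1\big).
\end{aligned}$$
Here $(b,z)$ ranges over the grid of mesh $1/B$ in $[0,B]\times[0,1]^{\mathcal T}$. The first two families detect first-order differences between $o$ and $x$. The harm test detects whether adding the sparse part of $o$ can decrease the objective.

**Theorem 3.2 (Finite optimal certificate).** *For every $\gamma$ and $\tau$ there are an integer $B$ and weights $\lambda_\theta\ge0$, $\theta\in\Theta_B$, of sum at most $B$, such that every model with $(B+1)\tau'\le\gamma$, in every dimension, satisfies*
$$\sum_{\theta\in\Theta_B}\lambda_\theta\,\theta(\Phi)\ \ge\ \chi V(\Phi)-A(\Phi)-\gamma.\tag{3}$$

If no such weights existed, a limit of mixtures of models would pass every test and have $A<\chi V$. Appendix B turns this limit into a flat instance of gap below $\chi$.

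### 3.2 The Algorithm and Its Guarantee

Each test can be converted into an ascent direction. Write $\beta=\gamma^2/(2n)$.

**Proposition 3.3 (Scores).** *For all $\gamma,\tau,B$ and $\eta>0$, there are $\Delta>0$ and $\tau'\in(0,\tau)$, with $(B+1)\tau'\le\gamma$, such that the following holds. Given $x\in\mathcal P'$ and $\theta\in\Theta_B$, polynomially many comparisons and $\Delta$-brackets produce a random vector $s_\theta(x)$ of norm $\mathrm{poly}(n)$ with*
$$\mathbb E\langle s_\theta(x),o-x\rangle\ge\theta(\Phi)-\eta\qquad\text{for every }o\in\mathcal P.$$
*In the continuous problem, all queries lie in $[\beta,1-\beta]^n$.*

We use $J$ scales, so that each coordinate is intermediate at most once. Set $\tau_1=1$. For $j=1,\dots,J$, Theorem 3.2 with $\tau=\tau_j$ gives $B_j$ and weights $\lambda_{j,\theta}$. Proposition 3.3 with $\eta=\gamma/B_j$ then gives $\tau_{j+1}=\tau'$ and scores $s_{j,\theta}$. Let $\Delta\le1/10$ be small enough for all $J$ scales. These constants depend only on $\gamma$ and are built into the algorithm.

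**Algorithm 1** Certificate ascent

> **Input:** $\mathcal P$, a horizon $K$, and a bound $\Lambda=\mathrm{poly}(n)$ on $\|s_k\|$. Set $x_1=\mathbf1/n$.
> **for** $k=1,\dots,K$ **do**
> 1. For each scale, add a grid of the candidates (2) at $x_k$ to the list.
> 2. Form $s_k=J^{-1}\sum_{j,\theta}\lambda_{j,\theta}\,s_{j,\theta}(x_k)$.
> 3. Set $x_{k+1}=\mathrm{Proj}_{\mathcal P'}\big(x_k+s_k/(\Lambda\sqrt K)\big)$.
>
> **Output:** the list.

**Theorem 3.4 (Guarantee with brackets).** *Suppose $f\le1$ on $\mathcal P$, and fix $\delta>0$. With a polynomial horizon and polynomial-size grids, Algorithm 1 lists, with probability at least $1-\delta$, a feasible point of value at least $\chi\max_{\mathcal P}f-15\gamma$.*

## 4 CONSTRUCTIONS AND COMPARISON COMPLEXITY

**Dividing an increment.** A typical marginal value is far smaller than the length of a bracket. Measuring coordinates separately would multiply the error by $n$. Even measuring one group for each order of magnitude would multiply it by $\log n$. The following lemma has no such factor. Its proof counts how often one bundle fits into a larger set, in the spirit of the standard sequences of measurement theory (Krantz et al., 1971).

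**Lemma 4.1 (Allocation).** *Let $h:2^D\to[-M,M]$ be submodular with $h(\emptyset)=0$, and let $q\ge2$ be an integer. Suppose we can compare values of $h$ and obtain, for any set, an interval of length at most $\omega$ containing its value. Then $O(|D|^2)$ queries produce $\ell\in\mathbb R^D$, with $|\ell_i|\le M+\omega$, such that*
$$\ell_i\le h(\{i\})\quad(i\in D),\qquad\sum_{i\in D}\ell_i\ge h(D)-O(M/q+q^3\omega).$$
*The implied constant is absolute, and the procedure needs neither $M$ nor $\omega$.*

The coordinatewise inequalities control the unknown $o$, while the bound on the sum controls the known $x$. Appendix C derives Proposition 3.3 in this way.

**Removing the brackets.** We simulate a bracket by comparing the query with reference points whose approximate values have been guessed. When a query falls outside the range of these points, we extend the range and restart.

For set functions, the values may jump across a gap that contains no reference set. We show that deleting a bounded number of elements either avoids the jump or reveals a set inside the gap. All guesses together use $O_\epsilon(\log n)$ bits, so they can be enumerated. Appendix D gives the details.

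**Theorem 4.2 (Comparisons attain the threshold).** *For every fixed $\epsilon>0$ there is a randomized algorithm that accesses the objective through $n^{O_\epsilon(1)}$ exact comparisons, possibly of infeasible arguments, and returns a feasible solution of expected value at least $(\chi-\epsilon)\mathrm{OPT}$ for*

*(a) every nonnegative $C^1$ DR-submodular function over a compact convex down-closed subset of $[0,1]^n$;*

*(b) every nonnegative submodular set function under a matroid constraint.*

*In either problem, the ratio $\chi+\epsilon$ requires exponentially many value or gradient queries.*

The remaining computation consists of polynomially many arithmetic operations, convex programs over $\mathcal P$, and roundings.

## 5 CONCLUSION

For nonmonotone maximization over down-closed convex sets and matroids, comparisons have the same polynomial-query approximation threshold as values. In particular, the optimal ratio survives any unknown strictly increasing transformation of the observations. Our algorithm shares its oracle with direct search but is not a practical polling method, because its constants are nonexplicit and its exponent grows as $\epsilon$ decreases. Whether the exponent can be made independent of $\epsilon$, and what ratio is possible with noisy or feasible-only comparisons, remain open here.

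## REFERENCES

V. Aggarwal and D. Du. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072, 2026.

Anonymous. State-aware zeroth-order search for DR-submodular maximization. Submitted to ICLR 2027, 2026.

arXiv:2612.48037. Submodular maximization with comparison oracle: Continuous greedy without values.

arXiv:2612.50790. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints.

M.-F. Balcan, E. Vitercik, and C. White. Learning combinatorial functions from pairwise comparisons. *COLT*, 2016.

A. Bian, K. Y. Levy, A. Krause, and J. M. Buhmann. Continuous DR-submodular maximization: Structure and algorithms. *NeurIPS*, 2017.

G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.*, 40(6), 2011.

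V. Cohen-Addad et al. Combinatorial optimization using comparison oracles. arXiv:2511.15142, 2025.

K. Fan, I. Glicksberg, and A. J. Hoffman. Systems of inequalities involving convex functions. *Proc. Amer. Math. Soc.*, 8, 1957.

U. Feige, V. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM J. Comput.*, 40(4), 2011.

D. Krantz, R. D. Luce, P. Suppes, and A. Tversky. *Foundations of Measurement, Vol. I*. Academic Press, 1971.

L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.

K. Scheinberg and Z. Xiong. Function-free optimization via comparison oracles. arXiv:2604.26867, 2026.

M. Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint. *Oper. Res. Lett.*, 32(1), 2004.

J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 42(1), 2013.

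C. Zhang and T. Li. Comparisons are all you need for optimizing smooth functions. arXiv:2405.11454, 2024.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A BASIC INEQUALITIES AND THE LOWER BOUND

**Proof of (1).** The function $f$ is nonnegative and is concave along every nonnegative direction. This gives the first inequality. For the second, move from $y$ first by $-r(y-y')^+$ and then by $r(y'-y)^+$. Each move covers an $r$-fraction of a segment in the cube on which $f$ is concave and nonnegative. Each therefore retains a $(1-r)$-fraction of the value. □

**Proof of Proposition 2.2.** Take a flat instance of gap at most $\chi+\epsilon/2$. Use $k$ blocks of $N$ coordinates, where every $t_jN$ is an integer, and give block $j$ capacity $t_jN$. Choose a uniformly random subset $O_j$ of that size in each block. Let $u_j(y)$ and $v_j(y)$ be the averages of $y$ on $O_j$ and on the rest of the block. The objective is $H(u(y),v(y))$, or its restriction to sets. It is nonnegative and DR-submodular, with optimum at least $H(\mathbf1,\mathbf0)$.

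For fixed $y$, Hoeffding's inequality for sampling without replacement gives $\|u(y)-v(y)\|_\infty<\delta$ except with probability $e^{-\Omega(N)}$. On this event the objective agrees near $y$ with $H(\bar z,\bar z)$. Here $\bar z$ is the vector of block averages, which does not depend on the sets $O_j$.

Fix the algorithm's random bits and run it on this reference function. A union bound over its queries and output shows that the true run is identical, and that the output has its reference value, except with probability $e^{-\Omega(N)}$. A feasible output has $\bar z\le\boldsymbol t$. Since $H$ is bounded, the expected ratio is at most $\chi+\epsilon/2+o(1)$. □

## B PROOF OF THE CERTIFICATE THEOREM

We write $C^{1,1}$ for functions with Lipschitz gradient. Such a function is DR-submodular exactly when its Hessian entries are nonpositive almost everywhere.

### B.1 Regularity of Models

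Let $\mathcal M_B$ be the convex hull of all models with the given $\gamma,\tau,B$. Each $\Phi\in\mathcal M_B$ has the following properties:

- $\Phi^0$ and $\Phi^1$ are nonnegative and DR-submodular, because $Y^a$ is affine with nonnegative coefficients.
- $\Phi^1-\Phi^0$ is nonincreasing in every variable.
- $\Phi^a\le1+b+1/\tau$, because $Y^a\le o+(b+1/\tau)x$.

**Lemma B.1.** *On each region $b\le b_0\le B$, the functions $G^0$, $G^1$ and $\partial_bG^0$ have $C^{1,1}$ norms bounded in terms of $\gamma,\tau,b_0$ only.*

*Proof.* Shifting $b$, or shifting $u$ and $v$ together, amounts to shifting $(\xi_0,\xi)$. Derivatives in these directions can thus be moved onto the smooth density. In particular, the second derivative of $G^a$ in the all-ones direction is bounded.

That derivative is the sum of all Hessian entries. Each entry is nonpositive as a distribution, so each is bounded. The bound on $G^a$ then gives a bound on its gradient.

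For $\partial_bG^0$, write the derivative of the density of $\xi_0$ as a difference of two nonnegative smooth functions compactly supported in $(\gamma,2\gamma)$. Apply the same argument to each. □

### B.2 From a Balanced Limit to a Flat Instance

**Lemma B.2.** *Let $G^0,G^1$ be nonnegative DR-submodular functions on $[0,\infty)\times[0,1]^{\mathcal T}\times[0,1]^{\mathcal T}$, with $G^0$, $G^1$ and $\partial_bG^0$ locally $C^{1,1}$. Put $d=G^1-G^0$, and suppose that*

*(i) $d$ is nonnegative and nonincreasing in every variable, and $d$, $\nabla d$ and $\partial_b^2d$ are bounded;*

*(ii) wherever $u=v$, we have $d\le\partial_bG^0$ and $(1-t)\partial_{u_t}G^0=t\,\partial_{v_t}G^0$ for all $t$.*

*Then $A:=\max_{b\le1,\,z\le\boldsymbol t}G^0(b,z,z)$ and $V:=G^1(0,\mathbf1,\mathbf0)$ satisfy $A\ge\chi V$.*

*Proof.* Assume $V>0$. Since $G^0$ is nonnegative and concave in $b$ on a half-line, $\partial_bG^0\ge0$. As $b\to\infty$, the uniformly Lipschitz functions $d(b,\cdot)$ decrease to a limit, and hence converge uniformly. The bound on $\partial_b^2d$ then gives $\partial_bd\to0$ uniformly.

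Fix $\nu>0$ and add $\nu b$ to both $G^0$ and $G^1$. This raises $A$ by at most $\nu$, and now $\partial_bG^0\ge d+\nu$ wherever $u=v$.

*Step 1: switch off the sparse variables at large $b$.* Let $L\ge1$ be large. Choose a smooth nonincreasing $\zeta$ that equals $1$ on $[0,L]$ and $0$ on $[2L,\infty)$, with $\zeta'=O(1/L)$ and $\zeta''=O(1/L^2)$. Choose a smooth concave nondecreasing $\psi$ that is the identity on $[0,2L]$ and constant on $[3L,\infty)$. For $a\in[0,1]$, set
$$H_1(a,b,u,v)=G^0(\psi(b),u,v)+a\,\zeta(b)\,d(b,u,v).$$

For $b\le2L$, this equals $(1-a\zeta)G^0+a\zeta G^1$. For $b\ge2L$, it is DR-submodular because $\partial_bG^0\ge0$. Also, $\partial_aH_1=\zeta d$ is nonincreasing. So positive Hessian entries can arise only for $L\le b\le2L$, from derivatives of $\zeta$:

- the $(b,u_t)$ entry is at most $a\zeta'\partial_{u_t}d\le C/L$, and likewise for $v_t$;
- the $(b,b)$ entry is at most $a(\zeta''d+2\zeta'\partial_bd)\le\varepsilon_L/L$.

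Here $C$ is independent of $L$, and $0<\varepsilon_L\to0$.

*Step 2: equalize the derivatives in $a$ and $b$.* Let $\operatorname{smax}(r,r')$ be smooth, nondecreasing in both arguments, at least $\max\{r,r'\}$, and equal to $r$ when $r\ge r'+\nu$. Put
$$\mu=\psi'(b)\,\operatorname{smax}\big((\partial_bG^0)(\psi(b),u,v),\ \zeta d\big).$$
Then $\mu$ is $C^{1,1}$ and nonincreasing, $\mu\ge\zeta d$, and $\mu=0$ for $b\ge3L$.

Take a smooth concave nondecreasing $\kappa$ with $\kappa(0)=0$, $\kappa'(0)=1$ and $\kappa\le\sigma_1$. Set
$$H_2=H_1+\kappa(a)(\mu-\zeta d).$$
The derivative $\partial_aH_2=\kappa'\mu+(1-\kappa')\zeta d$ is nonincreasing in all variables. The Hessian entries not involving $a$ change by $O(\sigma_1)$, where the constant may depend on $L$ and $\nu$. At points with $a=0$ and $u=v$, we now have $\partial_aH_2=\mu=\partial_bH_2$.

*Step 3: flatten.* Let $\bar z=\boldsymbol tu+(\mathbf1-\boldsymbol t)v$, and let
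$$\bar H=G^0(\psi(a+b),\bar z,\bar z).$$
This function is nonnegative and DR-submodular. By Step 2 and (ii), $H_2-\bar H$ and its gradient vanish on $\{a=0,u=v\}$. For $b\ge3L$, neither function depends on $a$ or $b$.

Take a smooth $\zeta_1(b)\in[0,1]$ that equals $1$ for $b\le3L$ and $0$ for $b\ge4L$. With $E=\|(a\zeta_1(b),u-v)\|$, the Lipschitz gradients give
$$|H_2-\bar H|=O(E^2),\qquad\|\nabla(H_2-\bar H)\|=O(E).$$
Let $\varphi(E)=\varphi_0(\sigma_2\log E)$, where $\varphi_0$ increases smoothly from $0$ on $(-\infty,-1]$ to $1$ on $[0,\infty)$. Then $E|\varphi'|+E^2|\varphi''|=O(\sigma_2)$. Define
$$H_3=(1-\varphi(E))\,\bar H+\varphi(E)\,H_2.$$
For $0<E\le1$ we have $\nabla E=O(1)$ and $\nabla^2E=O(1/E)$. Hence $\nabla^2H_3$ differs by $O(\sigma_2)$ from a convex combination of $\nabla^2\bar H$ and $\nabla^2H_2$. The constants may depend on $\sigma_1$, so we choose $\sigma_2$ after $\sigma_1$. For $b\ge4L$, $H_3$ does not depend on $a$ or $b$.

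*Step 4: restore diminishing returns.* Put $T=|\mathcal T|$ and $Z=\sum_t\bar z_t\in[0,T]$. Define
$$R=\big(1-e^{-(a+b)/L}\big)\big(K_1(T-Z)+K_2\big)+\nu(T^2-Z^2).$$
This function is nonnegative and DR-submodular for $K_1,K_2>0$. Its Hessian entries within the variables $(u,v)$ are bounded above by a negative constant.

For $b\le4L$, its entries within $(a,b)$ are at most $-e^{-5}K_2/L^2$. Its mixed entries there are at most $-e^{-5}K_1t_{\min}/L$, where $t_{\min}=\min_t\min\{t,1-t\}$.

Take $K_1=2e^5C/t_{\min}$ and $K_2=2e^5\varepsilon_LL$. This cancels the errors of Step 1 with a strict margin. Choosing $\sigma_1$ and then $\sigma_2$ small makes $H=H_3+R$ DR-submodular. Moreover, on $a+b\le1$,
$$R\le(K_1T+K_2)/L+\nu T^2=\nu T^2+o(1)\qquad(L\to\infty).$$

*Step 5: change variables.* For a small rational $t_0>0$, substitute $a=u_0$ and $b=(1-t_0)v_0/t_0$, with $u_0,v_0\in[0,1]$. Then $a+b=\bar z_0/t_0$, where $\bar z_0=t_0u_0+(1-t_0)v_0$.

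If $|u_0-v_0|\le\delta$, then either $b\ge4L$ or $a\le8Lt_0+\delta$. So for small $t_0$ and $\delta$, we have $\varphi(E)=0$ whenever all pairs of variables differ by at most $\delta$. There $H=\bar H+R$ depends only on $(\bar z_0,\bar z)$. Thus $H$ is a flat instance with vector $(t_0,\boldsymbol t)$.

The constraint $\bar z_0\le t_0$ means $a+b\le1$, so the numerator of the gap is at most $A+\nu+\nu T^2+o(1)$. At $(\mathbf1,\mathbf0)$ we have $E\ge1$, so $H\ge H_2\ge V$. Letting $L\to\infty$ and then $\nu\to0$ gives $\chi\le A/V$. □

### B.3 Completion of the Proof

**Proof of Theorem 3.2.** We use the following alternative (Fan et al., 1957). For finitely many concave functions on a convex set, either some point makes all of them exceed $\gamma$, or some convex combination of them is at most $\gamma$ everywhere.

Apply it on $\mathcal M_B$ to the functions $\chi V-A-B\theta$, for $\theta\in\Theta_B\cup\{0\}$. They are concave because $A$ is a maximum of linear functionals. The second alternative is exactly (3).

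Suppose the first alternative holds for every $B$. Since $V$ is bounded independently of $B$, we obtain $\Phi_B\in\mathcal M_B$ with
$$A(\Phi_B)<\chi V(\Phi_B)-\gamma,\qquad\theta(\Phi_B)\le O(1/B)\quad(\theta\in\Theta_B).$$
By Lemma B.1 and Arzelà–Ascoli, along a subsequence the functions $G_B^0$, $G_B^1$ and $\partial_bG_B^0$ converge in $C^1$ on compact sets. The limits are locally $C^{1,1}$, and the limits $G^0,G^1$ are nonnegative and DR-submodular. The test grids become dense, so the limit satisfies (ii).

For (i), the harm test and monotonicity give
$$-O(1/B)\le\Phi_B^1-\Phi_B^0\le1+1/\tau$$
on $\{b\le B,\ u,v\le(1-\gamma)\mathbf1\}$. This region contains all points averaged in $d_B$. Hence the limit $d$ is nonnegative and bounded.

Moving derivatives onto the density bounds $\partial_b^2d_B$, and the first derivative of $d_B$ in the all-ones direction, independently of $b$ and $B$. All first partial derivatives of $d_B$ are nonpositive, so each of them is bounded as well. This proves (i).

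The limit satisfies $A\le\chi V-\gamma$, contradicting Lemma B.2. □

## C ALLOCATION AND SCORES

Write $m(Q\mid X)=m(X\cup Q)-m(X)$ and $m(i)=m(\{i\})$. The *top marginal* of $i\in S$ is $m(i\mid S-i)$. Comparisons suffice to sort singleton values, and to sort the top marginals of a set.

### C.1 The Allocation Lemma

**Counting.** Let $m$ be nondecreasing on the subsets of $S$, with $m(\emptyset)=0$, and let $Q\subseteq S$. Scan $S\setminus Q$ one element at a time. Let $X$ be the prefix at the last cut, initially empty. After adding an element, make a cut if the current prefix $X'$ satisfies $m(X')\ge m(X\cup Q)$. Let $N$ be one plus the number of cuts.

Suppose $0\le\mu_-\le m(Q\mid X)\le\mu_+$ for all $X\subseteq S\setminus Q$, and each scanned element adds at most $\mu_0\ge0$. Every completed piece adds between $\mu_-$ and $\mu_++\mu_0$. The unfinished piece adds between $0$ and $\mu_+$. Finally, $Q$ adds between $\mu_-$ and $\mu_+$. Therefore
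$$N\mu_-\le m(S)\le(N+1)(\mu_++\mu_0).\tag{4}$$

**Proof of Lemma 4.1.** Let $D^+=\{i:h(i)>0\}$ and $D^-=D\setminus D^+$. Since $h(D)\le h(D^+)+h(D^-)$, we treat the two parts separately. Ties between singleton values are broken in a fixed order.

*The negative part.* On $D^-$, the function $m=-h$ is supermodular and nondecreasing. Put $F=m(D^-)$, and let $\bar F$ be the upper end of its interval. We assign to each element a bound $-\ell_i\ge m(i)$.

First remove $q^3$ elements one at a time, always taking the largest top marginal, and bound each by the upper end of its own interval. If no elements remain, we are done. Otherwise let $S_0$ be the remainder. The bounds assigned so far sum to at most $F-m(S_0)+q^3\omega$. The removed top marginals are nonincreasing and sum to at most $F$. Hence every single-element marginal inside $S_0$ is at most $F/q^3$.

Assign the bound $\bar F/q^3$ to the $q$ largest singletons of $S_0$. Start with $S=S_0$, and let $U$ be the upper end of the interval for $m(S_0)$. We maintain that $U\ge m(S)$ and that the $q$ largest singletons of $S$ already have bounds. While $|S|>q$, perform the following stage.

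Let $Q$ be those $q$ elements, and let $e$ have the largest top marginal in $S\setminus Q$. Compute $N$. By supermodularity, (4) applies with
$$\mu_-=\sum_{i\in Q}m(i),\qquad\mu_+=m(Q\mid S\setminus Q),\qquad\mu_0=m(e\mid (S\setminus Q)-e).$$
If $N<q$, then $m(S)\le q(q+1)F/q^3\le2F/q$. In that case first replace $U$ by $\min\{U,2\bar F/q\}$.

Every $i\in S\setminus Q$ has $m(i)\le\mu_-/q\le U/(qN)$. Assign this bound to $e$ and to the $q$ largest singletons of $S'=(S\setminus Q)-e$. Since
$$m(S')=m(S)-\mu_+-\mu_0\le\Big(1-\frac1{N+1}\Big)m(S),$$
we may continue with $S'$ and $U'=(1-\frac1{N+1})U$.

The stage assigns at most $(1+1/q)(1+1/N)(U-U')$ in total. Stages with $N\ge q$ therefore assign at most $(1+1/q)^2(m(S_0)+\omega)$ together. From the first stage with $N<q$ onward, $U\le2\bar F/q$, so the other stages assign at most $8\bar F/q$. Hence
$$-\sum_{i\in D^-}\ell_i\le F+O(M/q+q^3\omega).$$

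*The positive part.* Initialize $\ell_i=0$ on $D^+$. Repeatedly delete an element with negative top marginal. The function $h$ is nondecreasing on the subsets of the remaining set, whose value $F$ is at least $h(D^+)$.

Remove its $q^3$ largest singletons. Give each the lower end of its interval, or zero if that is larger. If their true singleton values sum to at least $F$, the required bound already holds, because all later assignments are valid and nonnegative. Otherwise, every singleton in the remainder $S_0$ has value at most $F/q^3$.

Start with $S=S_0$, and let $U$ be the positive part of the lower end of the interval for $h(S_0)$. We maintain $0\le U\le h(S)$. While $|S|\ge q$, let $Q$ be the $q$ largest singletons of $S$ and compute $N$. By submodularity, (4) applies with
$$\mu_-=h(Q\mid S\setminus Q),\qquad\mu_+=\sum_{i\in Q}h(i),\qquad\mu_0=\mu_+/q.$$
Each element of the preceding stage's set $Q$, if there was a preceding stage, has singleton value at least
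$$\frac{\mu_+}{q}\ge\frac{U}{(q+1)(N+1)}.$$
Assign it the right-hand side. Since $h(S\setminus Q)\ge(1-1/N)h(S)$, we may continue with $S\setminus Q$ and $U'=(1-1/N)U$.

A stage with $N\ge q$, other than the first, assigns at least $(1+1/q)^{-2}(U-U')$. If the first stage has $N\ge q$, it decreases $U$ by at most $F/q$. When a stage has $N<q$, or the loop ends, the bound on singletons gives $U\le h(S)\le2F/q$. So the stages assign at least $h(S_0)-O(F/q+\omega)$.

By submodularity, the removed singleton values sum to at least $F-h(S_0)$. Hence
$$\sum_{i\in D^+}\ell_i\ge h(D^+)-O(M/q+q^3\omega).$$
Each deletion and each stage uses $O(|D|)$ queries, which completes the proof. □

### C.2 One-Sided Derivative Estimates

In the continuous problem, set $w_i(y)=(\partial_if(y))^+$. In the discrete problem, draw independent uniform $U_i\in[0,1]$, let $R_y=\{i:U_i<y_i\}$, and set
$$w_i(y)=\mathbb E\,\big(g(R_y+i)-g(R_y-i)\big)^+.$$
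In both cases,
$$\langle w(y),y\rangle\le f(y).\tag{5}$$
Indeed, setting to zero the coordinates with positive derivative lowers $f$ by at least $\langle w(y),y\rangle$. For sets, delete from $R_y$ its elements with positive top marginal and take expectations. Nonnegativity gives (5).

**Lemma C.1.** *For every $\eta'>0$ there is $\Delta>0$ with the following property. Let $y,y+p\in[0,1]^n$, where $p\ge0$ or $p\le0$. Comparisons and $\Delta$-brackets produce a random vector $\ell$, supported on the support of $p$ and with entries $O(n)$, such that*
$$\mathbb E\ell_i\le p_i\,\partial_if(y),\qquad\mathbb E\sum_i\ell_i\ge f(y+p)-f(y)-\eta'(1+M).$$
*Here $M=f(y^0)+\langle w(y^0),\,y\vee(y+p)-y^0\rangle$ for any $0\le y^0\le y\wedge(y+p)$.*

*Proof.* In the continuous problem, let $D$ be the support of $p$ and put $h(S)=f(y+p\mathbf1_S)-f(y)$. This function is submodular, and $h(i)\le p_i\partial_if(y)$ by concavity.

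In the discrete problem, let $D=R_y\triangle R_{y+p}$ and $h(S)=g(R_y\triangle S)-g(R_y)$. This function is submodular as well, and
$$\mathbb E[\mathbf1_{i\in D}\,h(i)]=p_i\,\partial_if(y),\qquad\mathbb Eh(D)=f(y+p)-f(y).$$

Let $F_*$ be the largest objective value occurring in the definition of $h$. Diminishing returns, applied from $y^0$ or from $R_{y^0}$, gives $\mathbb EF_*\le M$. We have $|h|\le F_*$, and two brackets determine a value of $h$ within an interval of length $6\Delta(1+F_*)$. Apply Lemma 4.1, choosing first $q$ large and then $\Delta$ small. □

### C.3 Proof of Proposition 3.3

Constants $C$ below depend only on $\gamma,\tau,B$. Let $\rho<\gamma\tau/4$ be the reciprocal of an integer.

**Balance and gain tests.** Put $y=Y^0(cb+\xi_0,cz+\xi\boldsymbol t,cz+\xi\boldsymbol t)$. For a dense coordinate with label $t$,
$$(1-t)\tilde o_i-t(1-\tilde o_i)=(1-\gamma)(o_i-x_i).$$
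So a balance test equals $c(1-\gamma)$ times
$$\sigma\,\mathbb E\sum_{i\in S}\partial_if(y)(o_i-x_i),\tag{6}$$
where $\sigma=\pm1$ and $S$ is the set of dense coordinates with label $t$. By concavity along the sparse part of $o$, a gain test is at most $c$ times (6), with $\sigma=1$ and $S$ the sparse set. It suffices to construct a score for (6).

Sample $y$, and apply Lemma C.1 with $p=-\sigma\rho\,x\mathbf1_S$ and $y^0=y\wedge(y+p)$. Since $y^0\ge\gamma x/2\ge|p|$, (5) gives $M\le2f(y^0)\le C$.

Set $s_i=-\ell_i/(\rho x_i)$. Conditionally on $y$, we have $\mathbb Es_i\ge\sigma\partial_if(y)$ on $S$. Also, $f(y+p)-f(y)\ge\langle\nabla f(y+p),p\rangle$ gives
$$\mathbb E\langle s,x\rangle\le\sigma\langle\nabla f(y+p),x\mathbf1_S\rangle+C\eta'/\rho.$$

Let $\bar p$ equal $1$ on dense coordinates, $x_i$ on sparse coordinates, and $0$ elsewhere. Since $\nabla f$ is nonincreasing and $x\mathbf1_S\le\bar p$,
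$$|\langle\nabla f(y+p)-\nabla f(y),x\mathbf1_S\rangle|\le\langle\nabla f(y-\rho\bar p)-\nabla f(y+\rho\bar p),\bar p\rangle.$$
Moving $y$ along $\bar p$ shifts $(\xi_0,\xi)$. As in Lemma B.1, the function $r\mapsto\mathbb Ef(y+r\bar p)$ therefore has second derivative bounded by $C$ for $|r|\le\rho$. So the right-hand side has expectation at most $C\rho$.

As $o\ge0$, it follows that $\mathbb E\langle s,o-x\rangle$ is at least (6) minus $C(\rho+\eta'/\rho)$.

**The harm test.** We use a chain ordered by $x$, as in the Lovász extension (Lovász, 1983). Let
$$y^0=Y^0\big(B,(1-\gamma)\mathbf1,(1-\gamma)\mathbf1\big),\qquad w=w(y^0),$$
so that $f(y^0)\le C$. Partition the sparse coordinates into blocks $S_1,S_2,\dots$ by their labels $t_1>t_2>\cdots$. Put
$$p^j=(c/t_j)\,x\mathbf1_{S_j},\qquad y^j=y^{j-1}+p^j,\qquad M_j=f(y^0)+\sum_{i\in S_1\cup\dots\cup S_j}w_i.$$
On $S_j$ we have $c\le p_i^j\le1-2\gamma$, so $y^j\le(1-\gamma)\mathbf1$. The labels decrease geometrically, and $y^0\ge x$ on the sparse set. Thus (5) gives
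$$\sum_jt_j(1+M_j)\le\frac{1+2f(y^0)}\gamma\le C.\tag{7}$$
The chain may reach large values, but it does so only in blocks of small weight $t_j$.

For $k=1,\dots,1/\rho$, apply Lemma C.1 at $y^{j-1}+k\rho p^j$ with direction $\rho p^j$. Let $\ell$ be the sum of all outputs, and set $s_i=-t_j\ell_i/x_i$ on $S_j$ and $s_i=0$ elsewhere. Since derivatives decrease along the chain,
$$\mathbb E\ell_i\le p^j_i\int_0^1\partial_if(y^{j-1}+rp^j)\,dr\qquad(i\in S_j).$$
The path that raises each sparse coordinate by $co_i$, block by block, lies below this chain. Its derivatives are therefore at least as large. For the harm test $\theta$, this gives
$$-\theta(\Phi)\ge\sum_j\sum_{i\in S_j}\frac{co_i}{p_i^j}\,\mathbb E\ell_i=-\mathbb E\langle s,o\rangle.$$

On the other hand, summing the second inequality of Lemma C.1 gives
$$-\mathbb E\langle s,x\rangle\ge\sum_jt_j\Big[f(y^j+\rho p^j)-f(y^{j-1}+\rho p^j)-\frac{\eta'}\rho(1+M_j)\Big].$$
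Since $y^j+\gamma p^j$ lies in the cube, concavity gives $f(y^j+\rho p^j)\ge f(y^j)-\rho M_j/\gamma$. Also, $f(y^{j-1}+\rho p^j)\le f(y^{j-1})+\rho M_j$. Summation by parts and $f\ge0$ give
$$\sum_jt_j\big(f(y^j)-f(y^{j-1})\big)\ge-\tau'f(y^0).$$
Together with (7), these bounds yield
$$\mathbb E\langle s,o-x\rangle\ge\theta(\Phi)-C(\tau'+\rho+\eta'/\rho).$$

Choose $\tau'$ and $\rho$ small, and then $\eta'$ small. Since $x_i\ge\gamma/n$, all scores have polynomial norm. Every continuous query lies between $\gamma x/2$ and $(1-\gamma/2)\mathbf1$, and hence in $[\beta,1-\beta]^n$. □

### C.4 Proof of Theorem 3.4

Let $o^*$ maximize $f$ on $\mathcal P$, and put $o=(1-\gamma)o^*+(\gamma/n)\mathbf1\in\mathcal P'$. By (1), $f(o)\ge(1-2\gamma)f(o^*)$.

Fix $x\in\mathcal P'$. Let $\Phi_j$ be its model at scale $j$, and let $o^{(j)}$ be $o$ with the intermediate coordinates of that scale set to zero. Every point averaged in $V(\Phi_j)$ exceeds $(1-4\gamma)o^{(j)}$ by a vector in $[0,4\gamma]^n$. So (1) gives $V(\Phi_j)\ge(1-8\gamma)f(o^{(j)})$.

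The intermediate sets are disjoint, so diminishing returns gives $\sum_j[f(o)-f(o^{(j)})]\le f(o)$. Hence
$$\frac1J\sum_jV(\Phi_j)\ge f(o^*)-11\gamma.$$
Let $A^*(x)$ be the best value among the candidates (2), over all scales. Theorem 3.2 and Proposition 3.3 now give
$$\mathbb E\big[\langle s_k,o-x_k\rangle\mid\text{past}\big]\ge\chi f(o^*)-A^*(x_k)-13\gamma.$$

Projected ascent satisfies $\sum_k\langle s_k,o-x_k\rangle\le(n+1)\Lambda\sqrt K/2$ (Zinkevich, 2003). Each summand has absolute value at most $\Lambda\sqrt n$. By Azuma's inequality, a polynomial $K$ gives
$$\max_kA^*(x_k)\ge\chi f(o^*)-14\gamma$$
with probability at least $1-\delta$.

On $[\beta,1-\beta]^n$, concavity and $0\le f\le n$ give $|\partial_if|\le n/\beta$. The candidates lie in this box and have a number of parameters independent of $n$. A polynomial-size grid therefore loses at most $\gamma$. □

## D PROOF OF THE COMPARISON-COMPLEXITY THEOREM

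We describe a procedure that reads $O_\gamma(\log n)$ bits of *advice*, which may depend on the objective and on the random bits. The actual algorithm tries every advice string with the same random bits. Every listed point is feasible, whatever the advice. It suffices to show that one string produces a good list.

### D.1 Small Upward Steps

For the discrete problem, we begin with partial enumeration as in Sviridenko (2004). Put $k=\lceil2/(\gamma\Delta)\rceil$. If an optimum $O$ has at most $k$ elements, the advice names it.

Otherwise, order $O$ greedily and let the advice name its first $k$ elements. Let $O_j$ denote the prefixes. The greedy increments are nonincreasing and $g(O_k)\le1$, so $g(O_k)-g(O_{k-1})\le1/k$.

Contract $O_{k-1}$, and keep only those nonloops $e$ with $g(O_{k-1}+e)\le g(O_k)$. This keeps the rest of $O$. Renaming $g(O_{k-1}\cup\cdot)$ as $g$, we still have optimum $1$, and now
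$$g(S+e)-g(S)\le\gamma\Delta/2\qquad\text{for all }S,e.\tag{8}$$
Marginals may still be very negative. We keep $n$ for the original number of elements.

### D.2 Reference Points

The *level* of a point or set of value $F$ is $\lfloor\Delta^{-1}\log(1+F)\rfloor$. We maintain *marks*: points or sets whose levels are given by the advice and fill an integer interval $[l,r]$.

To answer a bracket query, use comparisons to find the best mark that does not exceed the query. Let $j$ be its level, or $j=l$ if there is none. Return
$$[e^{j\Delta}-1,\ e^{(j+2)\Delta}-1].$$
If the query's level lies in $[l,r]$, it is $j$ or $j+1$, so the answer is a valid $\Delta$-bracket.

To initialize the marks, we construct a sequence of $O(\Delta^{-1}\log n)$ points. It starts at value at most $1$, ends at value at least $\frac18\max f$, and rises by at most one level per step.

- *Continuous problem.* Use multiples of $\mathbf1$ from $\mathbf1/n$ to $\mathbf1/2$, with consecutive ratios at most $1+\Delta$. By (1), each step multiplies the value by at most $1+\Delta$, and $f(\mathbf1/2)\ge\frac14\max f$.
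- *Discrete problem.* By (1), a uniformly random set has value at least $\frac18\max g$ with probability at least $1/7$. So the best of $O(\log(1/\gamma))$ samples has that value with probability at least $1-\gamma$. Order this set greedily. Its prefix values are nonnegative and concave in the length. Start at $\emptyset$ and pass from length $k$ to length $\max\{k+1,\lfloor(1+\Delta)k\rfloor\}$, stopping at the full set. By (8) and concavity, each step rises by at most one level.

The advice gives the first level and one bit per step, indicating whether a new highest level is reached. These points become the marks. Only $O(1/\Delta)$ possible levels remain outside $[l,r]$.

### D.3 Extending the Range

Run Algorithm 1 with the simulated brackets. If every bracket query has its level in $[l,r]$, call the run *correct* and stop. Otherwise, the advice names a query outside the range. We update as follows and restart with fresh random bits.

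*Continuous problem.* The segment from the mark $\mathbf1/n$ to the query lies in $[\beta,1-\beta]^n$. Divide it into polynomially many steps, each changing $f$ by at most $\Delta$. Some division point has level $l-1$ or $r+1$. The advice names it, and it becomes a mark.

*Discrete problem, level above $r$.* By (8), an increasing chain from $\emptyset$ to the query passes through level $r+1$. We add a mark in the same way.

*Discrete problem, level below $l$.* On such a chain, let $Z$ be the first set with level below $l$, and let $i$ be its last element. Thus $Z-i$ has level at least $l$. The advice names $Z$ and says whether its level is $l-1$. If so, $Z$ becomes a mark. If not, we record $(Z,i)$ and delete $i$ from the ground set for the following runs.

Suppose $m=\lceil1/\Delta\rceil+2$ records $(Z_1,i_1),\dots,(Z_m,i_m)$ accumulate while $l$ is unchanged. Put $W_j=Z_j\cup\dots\cup Z_m$. We claim that some $Z_j\cap W_{j+1}$, $j<m$, has level below $l$.

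Otherwise, since each $Z_j$ has level at most $l-2$, submodularity gives
$$g(W_j)\le g(W_{j+1})+g(Z_j)-g(Z_j\cap W_{j+1})\le g(W_{j+1})-\Delta.$$
As $g(W_m)\le g(\emptyset)\le1$, this implies $g(W_1)<0$, a contradiction.

For the index $j$ in the claim, $i_j$ was deleted before the later records were made. Hence $Z_j\cap W_{j+1}\subseteq Z_j-i_j$. An increasing chain between these two sets starts below level $l$ and ends at level at least $l$. By (8), it passes through level $l-1$, and the advice names a new mark there.

Whenever $l$ decreases, we clear the records and restore the deleted elements. At most $m\le2/\Delta$ elements are therefore absent at any time. By (8), the remaining optimum is at least $1-\gamma$.

### D.4 Completion of the Proof

**Proof of Theorem 4.2.** There are $O(1/\Delta)$ missing levels, and $O(1/\Delta)$ restarts for each. So a correct run occurs within $O(1/\Delta^2)$ restarts. Each restart uses $O_\gamma(\log n)$ advice bits.

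For each run, consider the ideal run that uses the same random bits and the same in-range answers, but receives valid brackets for out-of-range queries. Theorem 3.4 applies to it, conditionally on all earlier runs. Take $\delta$ to be a sufficiently small multiple of $\gamma\Delta^2$. By a union bound, all ideal runs succeed with probability at least $1-\gamma$.

A correct run coincides with its ideal run. Hence, with probability $1-O(\gamma)$, the union of the lists over all advice strings contains a feasible point of value at least $\chi-O(\gamma)$.

In the continuous problem, return the best listed point, found by comparisons. In the discrete problem, round each listed point $O(\gamma^{-2}\log(1/\gamma))$ times, restore its contracted elements, and return the best resulting set. Independent sets have values in $[0,1]$. By Hoeffding's inequality, rounding loses at most $\gamma$ with probability at least $1-\gamma$.

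The expected value is at least $\chi-O(\gamma)$, with an absolute implied constant. There are $n^{O_\gamma(1)}$ advice strings, each using polynomially many comparisons. Taking $\gamma$ to be a small multiple of $\epsilon$ proves (a) and (b). The final assertion is Proposition 2.2. □
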